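# Preserving Distance Distributions with Non-Contracting Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

BourGAN builds its latent space by embedding $m$ data items into $\ell_2$ without contracting any distance. It bounds the resulting change in the distribution of logarithmic distances by $O(\log\log m)$. We determine how far this bound can be improved when every quantile must be preserved, that is, in Wasserstein-$\infty$ distance. For non-contracting embeddings of distortion at most $D$, with $D$ above a fixed power of $\log m$, the optimal worst-case factor by which the sorted distances grow is $\Theta(1+\log m/\log^2D)$. The lower bound holds for all $D\ge\log m$ in every dimension, and the upper bound uses $O(\log m)$ dimensions. Thus, among non-contracting embeddings of polylogarithmic distortion, the Wasserstein-$\infty$ error $\log\log m$ is optimal, including its leading constant. Constant error is attainable, and the distortion it requires is $2^{\Theta(\sqrt{\log m})}$.

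## 1 Introduction

The distribution of pairwise distances is a simple summary of the modes of a dataset. Xiao, Zhong and Zheng [1] base a generative model, BourGAN, on this summary. They embed $m$ sampled items into $\ell_2$ with Bourgain's theorem [2], so that every distance grows by a factor between $1$ and $O(\log m)$. The logarithmic pairwise distance distribution (LPDD) therefore moves by $O(\log\log m)$ [1, Thm. 14]. With their choice of $m$, this term becomes the triple logarithm in their main bound [1, Thm. 5].

That bound is stated in Wasserstein-1 distance, but the argument for the embedding step gives more: *every quantile* moves by at most $\log\log m+O(1)$. This stronger guarantee is the one that sees rare modes, since a mode with a fraction $\varepsilon$ of the data contains only a fraction $\varepsilon^2$ of the pairs.

The argument looks wasteful. A distribution does not record which pair has which distance, so a stretched pair can be replaced in the sorted list by another. We ask how much this freedom is worth.

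**Technical contributions.** Say that an embedding has *quantile stretch* at most $K$ if, for all $i$, its $i$-th smallest distance is at most $K$ times the $i$-th smallest original distance. For non-contracting embeddings of distortion at most $D$, where $D\ge(\log m)^{C_0}$, we prove that the optimal worst-case quantile stretch is
$$\Theta\!\left(1+\frac{\log m}{\log^2D}\right).$$

The lower bound needs only $D\ge\log m$. It shows that no non-contracting embedding of polylogarithmic distortion improves the quantile guarantee of BourGAN beyond lower-order terms. It also extends to Wasserstein-$p$ distances for $\log^3D\le p\le\log m$.

The upper bound is a new embedding theorem. In particular, every finite metric has a non-contracting Euclidean embedding that preserves its entire sorted distance list within an absolute constant factor, with distortion $2^{O(\sqrt{\log m})}$.

## 2 Related Work

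**Worst-case and scaling distortion.** Bourgain's $O(\log m)$ distortion is optimal for expanders [4]. Following Kleinberg, Slivkins and Wexler [5], Abraham, Bartal and Neiman [6] constructed a non-contracting embedding that, for every $\varepsilon$, expands all but an $\varepsilon$ fraction of the pairs by $O(\log(2/\varepsilon))$. An analogue for ultrametrics appears in [7].

The theorem of [6] is the closest earlier result. It already replaces $O(\log\log m)$ by $O(1)$ in Wasserstein-1 distance, and we claim no credit for that consequence. It does not give constant quantile stretch, because the exceptional pairs may be exactly the ones that determine a quantile.

**Distance distributions.** Aldous, Blanc and Curien [9] asked which laws are distance distributions, and Thäle and Tuchel [10] settled the atomless case. Mémoli and Needham [11] study when distance distributions determine a space. These works do not seek a low-distortion map from a given dataset.

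**Differences from prior work.** We know of no earlier general bound on quantile stretch below $O(\log m)$, nor of an earlier trade-off between it and distortion. The expander bound alone gives no such trade-off, since it concerns specified pairs.

We borrow several ideas. Bartal, Filtser and Neiman [8] duplicate points to turn a statistical guarantee into one about chosen pairs. Building single-scale maps from padded partitions, and contracting very short distances to limit the number of scales, are standard [12, 13, 14]. Discarding points to separate clusters comes from metric Ramsey theory [15]. The new ingredients are the dataset of Sec. 3.2 and Lemmas 1 and 2.

## 3 Quantile-Preserving Embeddings

**Rationale and overview.** Suppose a non-contracting map pushes some pairs of length at most $r$ beyond $Kr$. Their replacements in the sorted list must come from pairs of length in $(r,Kr]$. If a ball gains only an $\eta$ fraction of mass when its radius is multiplied by $K$, it offers few replacements, and its own pairs may have to stay short.

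One layer of such balls covers about a $1/K$ fraction of a path. Further layers fit in the gaps, but each must be lighter by a factor $\eta$. This allows about $\log m/\log(1/\eta)$ layers. Balancing the uncovered length against $\eta$ gives $\log^2(1/\eta)\approx(\log m)/K$. Both constructions below follow this picture, with $D$ polynomial in $1/\eta$.

### 3.1 Distances and Distributions

We write $\log$ for $\log_2$, and $C,C_0,C_1,\dots$ for absolute constants. A *dataset* $Y$ is a multiset of $m\ge4$ items, not all equal, in a metric space. Cardinalities count multiplicity. Let $B(x,r)$ be the closed ball in $Y$, let $v(x,r)=|B(x,r)|$, and let $S^{+r}=\bigcup_{x\in S}B(x,r)$.

**Embeddings.** For $f:Y\to\ell_2$ put $\rho(x,y)=\|f(x)-f(y)\|$. We call $f$ a *$D$-embedding* if $d\le\rho\le Dd$. This is the normalization of [1, Cor. 2 and Alg. 1].

**Quantile stretch.** Sort the nonzero distances as $d_{(1)}\le d_{(2)}\le\cdots$ and $\rho_{(1)}\le\rho_{(2)}\le\cdots$. The two LPDDs are the uniform distributions on the logarithms of these lists. The sorted coupling is optimal on the line, so their Wasserstein distances are
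$$W_p(f)=\Big(\operatorname{avg}_i\log^p\frac{\rho_{(i)}}{d_{(i)}}\Big)^{1/p},\qquad W_\infty(f)=\log K(f),\qquad K(f):=\max_i\frac{\rho_{(i)}}{d_{(i)}}.$$
Let $N_d(r)=\sum_xv(x,r)$ count the ordered pairs at distance at most $r$, and define $N_\rho$ likewise. Then
$$K(f)\le K\iff N_\rho(Kr)\ge N_d(r)\ \text{ for all }r>0.\tag{1}$$

**Contraction.** To *contract* a collection of sets in a pseudometric $\sigma$ is to replace $\sigma(x,y)$ by the least cost of a chain from $x$ to $y$. A step inside one of the sets is free, and any other step costs its $\sigma$-length.

### 3.2 Construction of a Hard Dataset

Fix integers $1\le K\le q$ with $q\ge2$. Take a 3-regular expander $G$ on $n=2^{O(K)}$ vertices, so large that every non-contracting map of its vertices into $\ell_2$ has average edge length greater than $K+20$ (fact F3 in Appx. B.1). Regard its edges as unit segments, with the path metric. Set
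$$J=\lceil(2K+1)\ln q\rceil,\qquad L_j=((2K+1)q)^{-j},\qquad c=2Kq-2,\qquad w_j=(4cq)^{J-j}.$$

The edges are the *cells* of level $0$. For $j<J$, cut each level-$j$ cell into $(2K+1)q$ closed pieces of length $L_{j+1}$.

- The middle $q$ pieces form a *bar* of length $a_j=L_j/(2K+1)$. Its two endpoints are *sites* of level $j$ and weight $w_j$.
- The two pieces adjacent to the bar are *guards*.
- The other $c$ pieces are cells of level $j+1$.

The vertices of $G$ are sites of level $J$ and weight $1$. Let $M$ be the total weight. A dataset on the sites is *balanced* if, for some $t>0$, every site of weight $w$ has multiplicity in $[tw,2tw]$.

*Remark.* Balanced datasets exist in every size $m\ge M$: take $t=\lfloor m/M\rfloor$. They also arise from subsampling. By the Chernoff bound, $m\ge M^2$ independent samples drawn in proportion to the weights are balanced with probability at least $1-2Me^{-M/27}$.

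### 3.3 Preprocessing: Clusters and Isolated Balls

The upper bound uses three lemmas, proved in Appx. B.3–B.5. The first finds separated clusters with no loss at all in the number of pairs.

**Lemma 1.** *Let $\Gamma=20\cdot22^4$. For every dataset and every $r>0$ there is a family $\mathcal F$ of subsets such that:*

1. *its members have diameter at most $\Gamma r$ and are more than $r$ apart;*
2. *$\sum_{X\in\mathcal F}|X|^2\ge N_d(r)$;*
3. *every ball $B(x,r)$ with $v(x,5r)<2v(x,r)$ lies in a member.*

Given $\kappa\ge100$ and $0<\eta\le1/2$, call $B(x,r)$ *isolated* if $v(x,\kappa r)\le(1+\eta)v(x,r)$. Isolated balls can be contracted at arbitrarily many scales at once.

**Lemma 2.** *Let $\sigma$ be obtained from $d$ by contracting any collection of isolated balls of radii at most $\delta$. Then*
$$d\le\exp\!\Big(\frac{30}{\kappa}\Big(1+\frac{\ln m}{\ln(1/\eta)}\Big)\Big)\,\sigma+7\delta.$$

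The last lemma separates all distant pairs while identifying most of a prescribed set of close pairs.

**Lemma 3.** *Let $\sigma$ be a pseudometric on $Y$, let $\tau>0$ and $0<\theta\le1$, and let $\Delta\ge C_1\tau\log m/\theta$. Let $\nu$ be a probability distribution on pairs with $\sigma(x,y)\le\tau$. There is a map $g$ from $Y$ to the unit ball of $\ell_2$ such that:*

1. *$\|g(x)-g(y)\|\le3\sigma(x,y)/\tau$ for all $x,y$;*
2. *$\|g(x)-g(y)\|\ge1/2$ whenever $\sigma(x,y)>\Delta$;*
3. *$\nu\{(x,y):g(x)\ne g(y)\}\le\theta$.*

### 3.4 Construction of the Embedding

Let $b=(2\Gamma+2)^2$ and $r_j=b^j$ for $j\in\mathbb Z$. Fix $\kappa=b^k$ with $k\ge1$ an integer, and put
$$\eta=e^{-1-\sqrt{(\ln m)/\kappa}},\qquad A=e^{1+30\sqrt{(\ln m)/\kappa}}.$$
The factor in Lemma 2 is then at most $A$. For a large constant $C_2$, let $\omega$ be the least positive integer with $b^{\omega/4}\ge C_2A\log^3m/\eta$. Set
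$$A'=Ab^{\omega/2},\qquad\omega'=\lceil\log_b(\Gamma mA')\rceil.$$

**One pseudometric per scale.** Let $\mathcal F_j$ be the family from Lemma 1 at radius $r_j$. Obtain $\sigma_j$ from $d$ by contracting, in order:

- (a) all isolated balls with radii $r_i$, $i\le j-\omega$;
- (b) the members of $\mathcal F_{j-\omega+1},\dots,\mathcal F_j$;
- (c) all pairs with $d(x,y)\le r_j/(mA')$.

**Pairs to keep short.** Let $\mathcal I_i$ consist of the ordered pairs $(x,y)$ such that $B(x,r_{i-k})$ is isolated and contains $y$. Let $\mathcal Q_i$ consist of the ordered pairs outside $\mathcal I_i$ that lie in a common member of $\mathcal F_i$.

Let $\nu_j$ be the average of the uniform distributions on the nonempty sets $\mathcal Q_i$ with $j-\omega'<i\le j-\omega$. If there are none, let $\nu_j$ be a point mass on some pair $(x,x)$.

**The map.** Let $g_j$ be given by Lemma 3 for $\sigma_j$ and $\nu_j$, with
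$$\tau_j=\Gamma r_{j-\omega},\qquad\Delta_j=r_j/A',\qquad\theta=\eta/(2\omega'^2).$$
Appx. B.6 checks the hypotheses. Fix $x_0\in Y$ and define
$$f_0(x)=\bigoplus_{j\in\mathbb Z}r_j\big(g_j(x)-g_j(x_0)\big).$$
The final embedding is a constant multiple of $f_0$, followed by Johnson–Lindenstrauss dimension reduction.

## 4 Theoretical Analysis

We state the guarantees here and prove them in Appx. B.

**Lower bound.**

**Theorem 4.** *For integers $1\le K\le q$ with $q\ge2$, the construction of Sec. 3.2 has total weight $M\le2^{CK\log^2q}$. Every $q$-embedding of a balanced dataset satisfies $\rho_{(i)}>Kd_{(i)}$ for at least a $1/(2M^2)$ fraction of the indices $i$.*

**Upper bound.**

**Theorem 5.** *For every dataset of $m$ items and every $\kappa\ge1$, there is a $D$-embedding $f$ into $\mathbb R^{O(\log m)}$ with*
$$K(f)\le C\kappa,\qquad D\le(\log m)^{C}\,2^{C\sqrt{(\log m)/\kappa}}.$$

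**The trade-off.** Let $K^*(m,D)$ be the supremum, over datasets of $m$ items, of the least quantile stretch of a $D$-embedding. It is infinite if some dataset has no $D$-embedding.

**Theorem 6.** *For all $m\ge4$ and $D\ge(\log m)^{C_0}$,*
$$K^*(m,D)=\Theta\!\left(1+\frac{\log m}{\log^2D}\right).$$
*The lower bound holds for every $D\ge\log m$.*

**Consequences for the LPDD.**

**Corollary 7.** *The following hold for $D$-embeddings as $m\to\infty$.*

1. *If $C\log m\le D\le(\log m)^{O(1)}$, the optimal worst-case value of $W_\infty$ is $(1+o(1))\log\log m$.*
2. *For each sufficiently large constant $K$, the least distortion that guarantees $W_\infty\le\log K$ is $2^{\Theta(\sqrt{\log m})}$.*
3. *If $D\ge C\log m$ and $\log^3D\le p\le\log m$, the optimal worst-case value of $W_p$ is $\Theta(\log p)$.*

For $p=1$, the embedding of [6] has constant error. The particular algorithm of [1] does not: Example 8 in Appx. A shows that its $O(\log\log m)$ bound is tight even in $W_1$.

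## 5 Conclusion

For non-contracting embeddings of polylogarithmic distortion, the pair-by-pair estimate behind BourGAN is asymptotically the best possible guarantee on all quantiles. A constant guarantee costs distortion $2^{\Theta(\sqrt{\log m})}$. Our constants are large, and we do not propose the construction as a practical algorithm.

Two questions remain. For $C\log m\le D<(\log m)^{C_0}$, our bounds on $K^*$ differ by a factor $O((\log\log m)^2)$. Also, the lower bound uses non-contraction, and we make no claim about maps that may shrink some distances while expanding others.

## References

[1] C. Xiao, P. Zhong, C. Zheng. BourGAN: Generative networks with metric embeddings. NeurIPS 2018. arXiv:1805.07674.

[2] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.

[3] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

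[4] N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

[5] J. Kleinberg, A. Slivkins, T. Wexler. Triangulation and embedding using small sets of beacons. *J. ACM*, 2009.

[6] I. Abraham, Y. Bartal, O. Neiman. Advances in metric embedding theory. *Adv. Math.*, 2011.

[7] I. Abraham, Y. Bartal, O. Neiman. Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion. arXiv:cs/0610003.

[8] Y. Bartal, A. Filtser, O. Neiman. On notions of distortion and an almost minimum spanning tree with constant average distortion. arXiv:1609.08801.

[9] D. Aldous, G. Blanc, N. Curien. The distance problem on measured metric spaces. arXiv:2403.10926.

[10] C. Thäle, P. Tuchel. Realising atomless laws as distance distributions on metric measure spaces. arXiv:2608.28330.

[11] F. Mémoli, T. Needham. Distance distributions and inverse problems for metric measure spaces. arXiv:1810.09646.

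[12] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.

[13] S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. SoCG 1999.

[14] R. Krauthgamer, J. Lee, M. Mendel, A. Naor. Measured descent: A new embedding method for finite metrics. arXiv:cs/0412008.

[15] M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.

[16] I. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.

## A An Illustrative Example

Algorithm 1 of [1] draws, for each $i\le\lceil\log m\rceil$, $t$ random sets $S$ that contain each item independently with probability $2^{-i}$. It uses the coordinates $d(x,S)$, applies a Gaussian projection, and rescales. We take $t$ and the target dimension to be large constant multiples of $\log m$. An empty set contributes a constant coordinate.

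**Example 8.** Let $Y$ be the $m$ leaves of a star, with $m$ even. Half of the legs have length $1$ and half have length $2$. Then the algorithm has $W_1\ge\frac16\log\log m-O(1)$ with probability $1-o(1)$.

Indeed, with probability $1-o(1)$, each item lies in at most $2t$ sets, all sets with $i\le\frac12\log m$ are nonempty, and the projection has distortion at most $2$. For $x\notin S\ne\emptyset$, the value $d(x,S)$ is the leg length of $x$ plus the least leg length in $S$.

Before projection, two leaves with equal legs therefore differ in at most $4t$ coordinates, by at most $4$ in each. Two leaves with unequal legs differ by $1$ in $\Omega(t\log m)$ coordinates. In the output, every distance of the second kind thus exceeds every distance of the first kind by a factor $\Omega(\sqrt{\log m})$. Each kind accounts for at least a third of the pairs, while the original LPDD is supported on $[1,2]$. The bound follows.

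## B Proofs of the Results in Sections 3 and 4

### B.1 Preliminaries

We use the following known facts. Those about metrics extend to pseudometrics by identifying points at distance zero.

- **F1** [2, 3]. Every $m$-point metric has an $O(\log m)$-embedding. Every $m$-point subset of $\ell_2$ has a $2$-embedding into $\mathbb R^{O(\log m)}$.
- **F2** [12, 15]. For every $m$-point metric and $\Delta>0$, there is a random partition into cells of diameter at most $\Delta$ such that each ball $B(x,s)$ lies in one cell with probability at least $1-Cs\log m/\Delta$.
- **F3** [4]. For every large even $n$ there is a connected 3-regular graph on $n$ vertices whose non-contracting maps into $\ell_2$ all have average edge length $\Omega(\log n)$. This is the $\ell_1$ Poincaré inequality for expanders, which applies because finite subsets of $\ell_2$ embed isometrically in $\ell_1$.
- **F4** [16]. For $\Delta>0$ there are unit vectors $\varphi(z)$, $z\in\ell_2$, with $\langle\varphi(z),\varphi(z')\rangle=e^{-\|z-z'\|^2/\Delta^2}$.
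- **F5** [6]. Every finite metric has a non-contracting map into $\ell_2$ that, for all $\varepsilon\in(0,1)$, expands by at most $C\ln(2/\varepsilon)$ every pair with $d(x,y)\ge\max\{R_\varepsilon(x),R_\varepsilon(y)\}$. Here $R_\varepsilon(x)$ is the least $r$ with $v(x,r)\ge\varepsilon m/2$.

We need a form of F5 for datasets with repetitions. It gives a map whose expansion on a random pair *at nonzero distance* is stochastically dominated by $C(1+T)$, with $T$ a standard exponential variable.

If no point carries more than half of the items, this follows by separating copies by a tiny distance, applying F5, and passing to the limit. At least half of all pairs then have nonzero distance, so the exceptional fraction at most doubles.

If a point $z$ carries more than half, let $m'$ be the number of other items. Keep only $m'$ copies of $z$ and use the map from the previous case. Restoring the copies increases the probability of any pair of distinct locations, conditioned on nonzero distance, by a factor of at most $3/2$. In both cases the distortion is $O(\log m)$.

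### B.2 Proof of Theorem 4

**Size.** Fix $j<J$, and call a site *deep* if its level exceeds $j$. Every deep site lies in a level-$j$ cell. Such a cell contains at most $2c^i$ sites of level $j+i$, so its deep sites have total weight at most
$$2w_j\sum_{i\ge1}(4q)^{-i}\le w_j/q.\tag{2}$$
Taking $j=0$ gives $M\le4n(4cq)^J$. Since $K\le q$, we get $\log M=O(K\log^2q)$.

**Few replacement pairs.** Let $n_j$ be the number of level-$j$ cells. We count unordered pairs of sites at distance in $(a_j,Ka_j]$, each weighted by the product of its two weights.

- A site of level $i<j$ has a guard on one side and a bar on the other. Every other site is at distance at least $L_{i+1}\ge L_j>Ka_j$, so it belongs to no such pair.
- The ball of radius $Ka_j$ around a level-$j$ site lies in its own cell. The other end of its bar is at distance exactly $a_j$, so only deep partners count. By (2), these pairs weigh at most $2w_j^2/q$ per cell.
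- Two deep sites at distance less than $L_j$ lie in equal or touching level-$j$ cells. A cell touches at most four others, so these pairs weigh at most $\frac52(w_j/q)^2$ per cell.

The total is at most $4n_jw_j^2/q$. For a balanced dataset with parameter $t$, counting ordered pairs,
$$N_d(Ka_j)-N_d(a_j)\le32t^2n_jw_j^2/q.\tag{3}$$

**Many stretched bars.** Let $f$ be a $q$-embedding. Call a level-$j$ bar *bad* if its endpoints have $\rho>Ka_j$, and let $\beta_j$ be the number of such bars. We claim that $\beta_j\ge17n_j/q$ for some $j$.

Suppose not. Then the bad bars occupy at most a $17/q$ fraction of the length of $G$. The guards occupy at most a $2/q$ fraction. The level-$J$ cells occupy a fraction at most $(1-\frac1{2K+1})^J\le1/q$. Everything else lies in bars that are not bad.

Apply the triangle inequality along the consecutive sites of each edge. Bars that are not bad expand by at most $K$, and all other steps expand by at most $q$. The average image length of an edge is therefore at most $K+q\cdot20/q=K+20$. This contradicts the choice of $G$.

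**Counting.** Take $j$ as in the claim. Since $f$ is non-contracting, every pair with $\rho\le Ka_j$ has $d\le Ka_j$. Pairs of items at opposite ends of a bad bar have $d\le Ka_j$ but $\rho>Ka_j$. By (3),
$$N_\rho(Ka_j)\le N_d(Ka_j)-2\beta_jt^2w_j^2\le N_d(a_j)-2t^2n_jw_j^2/q\le N_d(a_j)-2t^2.$$
So at least $2t^2$ positions in the sorted lists of ordered pairs have $d_{(i)}\le a_j$ and $\rho_{(i)}>Ka_j$. There are at most $(2tM)^2$ positions in all. ∎

### B.3 Proof of Lemma 1

We first treat points around which the dataset grows quickly.

**Lemma 9.** *Let $R\ge r$, and let $V\subseteq Y$ be nonempty with $v(x,R)\ge16v(x,r)$ for all $x\in V$. Put $\deg x=|B(x,r)\cap V|$ and $\operatorname{vol}(X)=\sum_{x\in X\cap V}\deg x$. Then some nonempty $S\subseteq V$ of diameter at most $16R$ satisfies*
$$|S|\,|S^{+R}|\ge4\operatorname{vol}(S^{+3R}).$$

*Proof.* Scale so that $R=1$. Suppose that every nonempty $S\subseteq V$ contained in a ball of radius $8$ has
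$$|S|\,|S^{+1}|<4\operatorname{vol}(S^{+3}).\tag{4}$$
Let $\Delta$ be the maximum degree. For $u\in(0,1]$, let $n_a(u)$ be the largest number of points of $V$ of degree at least $u\Delta$ in a ball of radius $a$. Let $\Phi=\max_u\sqrt u\,n_5(u)$. The maximum is attained because there are finitely many degrees. Since
$$\operatorname{vol}(X)=\Delta\int_0^1|\{x\in X\cap V:\deg x\ge u\Delta\}|\,du,\tag{5}$$
every ball of radius $5$ has volume at most $2\Delta\Phi$.

Apply (4) to $S=B(x,r)\cap V$, where $\deg x=\Delta$. Here $|S|=\Delta$, $|S^{+1}|\ge16\Delta$ and $S^{+3}\subseteq B(x,5)$. Hence $16\Delta^2<8\Delta\Phi$, that is,
$$\Phi>2\Delta.\tag{6}$$

Next, let $S\subseteq V$ be any nonempty set with all degrees at least $u\Delta$. Take a maximal family of disjoint unit balls centered in $S$, and let $t$ be its size. Every point of $S$ is within distance $2$ of a center. Therefore
$$|S^{+1}|\ge16tu\Delta,\qquad S^{+3}\text{ is covered by }t\text{ balls of radius }5.\tag{7}$$
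For a set $S$ attaining $n_8(u)$, (4) and (7) give $16tu\Delta\,n_8(u)<8t\Delta\Phi$. Thus
$$n_8(u)<\Phi/(2u)\quad\text{for all }u.\tag{8}$$

Finally, let $u$ attain $\Phi$, and let $S$ attain $n_5(u)$. Its size is $s=\Phi/\sqrt u$. The set $S^{+3}$ is covered by $t$ balls of radius $5$, and also by one ball of radius $8$. In (5), use the first cover below $u$ and the second above $u$. By (8),
$$\operatorname{vol}(S^{+3})\le\Delta t\int_0^un_5+\Delta\int_u^1n_8\le2stu\Delta+\tfrac12\Delta\Phi\ln(1/u).$$
Averaging the bounds $|S^{+1}|\ge s$ and (7) gives $|S||S^{+1}|\ge s^2/2+8stu\Delta$. So (4) implies $s^2<4\Delta\Phi\ln(1/u)$. As $s^2=\Phi^2/u$, we obtain $\Phi<4\Delta u\ln(1/u)\le4\Delta/e$, contradicting (6). ∎

We now prove Lemma 1. Put $s_i=22^ir$ for $0\le i\le4$, and call an ordered pair *close* if its distance is at most $r$.

**Slow growth.** For $i\le3$, let $Z_i=\{x:v(x,5s_i)<2v(x,s_i)\}$. Suppose $x,y\in Z_i$ and $d(x,y)\le4s_i$, and assume $v(y,s_i)\ge v(x,s_i)$. Both $s_i$-balls lie in $B(x,5s_i)$, which is too small to contain them disjointly. Hence $d(x,y)\le2s_i$.

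It follows that $d\le2s_i$ is an equivalence relation on $Z_i$, with classes more than $4s_i$ apart. Let $\mathcal G_i$ consist of the $s_i$-neighborhoods of the classes. They have diameter at most $4s_i$ and are more than $2s_i$ apart. Every close pair with an endpoint in $Z_i$ lies in a member of $\mathcal G_i$.

**Fast growth.** Let $U=Y\setminus(Z_0\cup\dots\cup Z_3)$ and $R=s_4$. Every $x\in U$ has $v(x,R)\ge16v(x,r)$. Start with $V=U$. While $V$ is nonempty, take $S$ from Lemma 9 for the current $V$, add $S^{+R}$ to $\mathcal G_4$, and remove $S^{+3R}$ from $V$. The members of $\mathcal G_4$ have diameter at most $18R$ and are more than $R$ apart.

One round removes at most $2\operatorname{vol}(S^{+3R})$ close pairs from $V\times V$. Each $x\in S$ satisfies $|S^{+R}|\ge16v(x,r)$. So $S^{+R}$ contains at least $\frac12|S||S^{+R}|\ge2\operatorname{vol}(S^{+3R})$ ordered pairs that are *not* close.

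Over all rounds, these pairs are distinct and at least as numerous as the close pairs in $U\times U$. They also differ from the close pairs covered by $\mathcal G_0,\dots,\mathcal G_3$. Hence at least $N_d(r)$ distinct ordered pairs lie inside members of $\mathcal G_0,\dots,\mathcal G_4$.

**Merging.** Link two of these members if their distance is at most $r$. Let $\mathcal F$ consist of the unions of the connected components. Separation and properties 2 and 3 are immediate.

We show by induction that components formed by $\mathcal G_0,\dots,\mathcal G_i$ have diameter at most $20s_i$. Members of $\mathcal G_i$ are more than $s_i$ apart, which settles $i=0$. For $i\ge1$, an earlier component cannot link to two of them, because $20s_{i-1}+2r\le s_i$. A new component therefore has diameter at most $18s_i+2(r+20s_{i-1})\le20s_i$. Finally, $20s_4=\Gamma r$. ∎

### B.4 Proof of Lemma 2

We may assume that the collection is finite. Scan its balls by decreasing radius, keeping each ball that is disjoint from those already kept. Every original ball lies in the triple $B(x,3r)$ of a kept ball $B(x,r)$. It suffices to prove the bound when these triples are contracted.

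Give a kept ball $B$ *rank* $h$ if $\eta^{-(h-1)}\le|B|<\eta^{-h}$. Ranks are at most $1+\ln m/\ln(1/\eta)$.

Let $B(x,r)$ and $B(y,s)$ be distinct kept balls, the first of rank at least that of the second. They are disjoint, and $v(x,r)>\eta v(y,s)$. Since $B(y,s)$ is isolated, $B(x,r)$ cannot lie in $B(y,\kappa s)$. Thus
$$\kappa s\le d(x,y)+r.\tag{9}$$

Label each free step of a chain by a kept ball whose triple contains it. Put $a=e^{30/\kappa}$. The lemma follows from the next claim.

**Claim.** *For every $\delta\ge0$, a chain of cost $\ell$ whose labels have rank at most $h$ and radius at most $\delta$ has diameter at most $a^h\ell+7\delta$.*

We use induction on $h$. For $h=0$ this is the triangle inequality. For $h\ge1$, passing to subchains reduces the task to bounding the distance between the two ends. We may assume that labels are distinct, since everything from the first to the last use of a label can be replaced by one free step.

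Let the steps of rank $h$ have radii $u_1,\dots,u_t$, in order. If $t=0$, the induction hypothesis applies. Otherwise these steps cut the chain into segments $0,\dots,t$, with costs $\ell_i$ and diameters $e_i$. Let $\bar u_i$ be the largest radius of a rank-$h$ step adjacent to segment $i$.

A label of radius $s$ in segment $i$ has its center within $3s+e_i+3\bar u_i$ of the center of an adjacent rank-$h$ label. By (9), $(\kappa-3)s\le e_i+4\bar u_i$. With $\varepsilon=7/(\kappa-3)$, the induction hypothesis gives
$$e_i\le a^{h-1}\ell_i+\varepsilon(e_i+4\bar u_i).\tag{10}$$

For $0<i<t$, apply (9) to the two adjacent rank-$h$ labels, with $s=\bar u_i$. This gives $\bar u_i\le e_i/(\kappa-7)$, and (10) then yields
$$e_i\le\frac{a^{h-1}\ell_i}{1-2\varepsilon}.$$
For the two end segments, (10) and $\bar u_i\le\delta$ give the same bound with an extra term $4\varepsilon\delta/(1-\varepsilon)\le\delta/2$.

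The $i$-th rank-$h$ step has length at most $6u_i$. This is at most $6e_i/(\kappa-7)$ for $i<t$, and at most $6\delta$ for $i=t$. Summing, the ends are at distance at most
$$\frac{1+6/(\kappa-7)}{1-2\varepsilon}\,a^{h-1}\ell+7\delta.$$
The fraction is at most $e^{20/(\kappa-17)}\le a$, because $\kappa\ge100$. ∎

### B.5 Proof of Lemma 3

For large $C_1$, F2 and averaging give a partition into cells of $\sigma$-diameter at most $\Delta$ with the following property. With probability at least $1-\theta$ over $(x,y)\sim\nu$, the $\sigma$-ball of radius $2\tau$ around $x$ lies in the cell $P(x)$ of $x$.

Composing F1 with F4 gives unit vectors $\varphi(x)$ with
$$\|\varphi(x)-\varphi(y)\|\le O(\log m)\,\sigma(x,y)/\Delta\le\sigma(x,y)/\tau,$$
and with $\langle\varphi(x),\varphi(y)\rangle\le1/e$ whenever $\sigma(x,y)>\Delta$. Assign orthonormal vectors $\mathbf e_P$ to the cells, and define
$$\alpha(x)=\min\{1,\sigma(x,Y\setminus P(x))/\tau\},\qquad g(x)=\alpha(x)\mathbf e_{P(x)}\oplus(1-\alpha(x))\varphi(x).$$
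The distance to the empty set is taken to be infinite. Clearly $\|g(x)\|\le1$.

Within a cell, $\alpha$ is $1/\tau$-Lipschitz. For $x,y$ in different cells, both $\alpha(x)$ and $\alpha(y)$ are at most $\sigma(x,y)/\tau$. So the two summands of $g$ are $\sqrt2/\tau$-Lipschitz and $2/\tau$-Lipschitz, which proves property 1.

If $\sigma(x,y)>\Delta$, the cells differ, and
$$\|g(x)-g(y)\|^2\ge(1-1/e)\sum_{z\in\{x,y\}}\big(\alpha(z)^2+(1-\alpha(z))^2\big)\ge1-1/e.$$
This proves property 2.

If $\sigma(x,y)\le\tau$ and the $2\tau$-ball around $x$ lies in $P(x)$, then $P(x)=P(y)$ and $\alpha(x)=\alpha(y)=1$. Hence $g(x)=g(y)$, which proves property 3. ∎

### B.6 Proof of Theorem 5

We need one more estimate for contractions.

**Lemma 10.** *Suppose $d\le a\sigma+r/2$. Obtain $\sigma'$ from $\sigma$ by contracting sets that have $d$-diameter at most $\Gamma r$ and are more than $r$ apart in $d$. Then $d\le(2\Gamma+2)a\sigma'+(\Gamma+1)r$.*

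*Proof.* Take an optimal chain that uses each set at most once, and merge consecutive paid steps. If it has no free step, the bound is immediate.

A paid step between two free steps has $d$-length $e>r$. If its cost is $\ell$, then $e\le a\ell+r/2$, so $e\le2a\ell$. Together with the preceding free step, it has $d$-length at most $(\Gamma+1)e\le(2\Gamma+2)a\ell$. The last free step adds at most $\Gamma r$. Each of the two end steps adds at most $a$ times its cost, plus $r/2$. ∎

Round $\kappa$ up to a power $b^k$ with $k\ge1$, and use the construction of Sec. 3.4.

**The pseudometrics.** After step (a), Lemma 2 gives $d\le A\sigma+7r_{j-\omega}$. Since $7$ and $\Gamma+1$ are both at most $b/2$, Lemma 10 applies successively to the $\omega$ families in step (b). Each application multiplies the leading factor by $\sqrt b$, so afterwards $d\le A'\sigma+(\Gamma+1)r_j$.

An optimal chain needs fewer than $m$ steps, so step (c) lowers distances by at most $r_j/A'$. Therefore
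$$\sigma_j\le d\le A'\sigma_j+(\Gamma+2)r_j.\tag{11}$$
Moreover, $\sigma_j$ vanishes on every isolated ball of radius $r_i$ with $i\le j$. For $i\le j-\omega$ this is step (a). For larger $i$ it follows from step (b) and property 3 of Lemma 1.

**The hypotheses of Lemma 3.** Pairs in the support of $\nu_j$ have $\sigma_j\le d\le\tau_j$. Since $\log A=O(\sqrt{\log m})$, we have $\omega'=O(\omega+\log m)$, and hence $\omega'^2=O(b^{\omega/4}\log^2m)$. For large $C_2$,
$$\frac{\Delta_j}{\tau_j}=\frac{b^{\omega/2}}{\Gamma A}\ge\frac{C_2b^{\omega/4}\log^3m}{\Gamma\eta}\ge\frac{C_1\log m}{\theta}.$$

**Distortion.** Let $\rho_0$ be the distance under $f_0$. Items at distance zero have the same image. Fix a pair at distance $d>0$.

- Scales with $r_j\le d$ contribute at most $\sum2r_j\le4d$.
- Scales with $r_j\ge mA'd$ contribute nothing, by step (c).
- There are at most $\omega'$ other scales, and each contributes at most $3r_jd/\tau_j\le3b^\omega d$.

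In particular, $f_0$ is well defined. Now choose $j$ with $(\Gamma+3)r_j<d\le(\Gamma+3)r_{j+1}$. By (11), $\sigma_j>\Delta_j$, so scale $j$ contributes at least $r_j/2$. Thus
$$\frac{d}{2b(\Gamma+3)}\le\rho_0\le(4+3\omega'b^\omega)\,d.\tag{12}$$
By the choice of $\omega$, we have $b^\omega=O((A\log^3m/\eta)^4)$. So the upper factor in (12) is at most $(\log m)^{O(1)}2^{O(\sqrt{(\log m)/\kappa})}$.

**Quantile stretch.** Fix $i$. Say that a pair *survives* if $g_j(x)=g_j(y)$ for all $j\ge i$. A surviving pair has $\rho_0\le\sum_{j<i}2r_j\le r_i$.

Every pair of $\mathcal I_i$ survives, because $\sigma_j$ vanishes on it for all $j\ge i$.

A pair of $\mathcal Q_i$ has $\sigma_j=0$ for $i\le j<i+\omega$ by step (b), and for $j\ge i+\omega'$ by step (c). At most $\omega'$ values of $j$ remain. For each of them, the uniform distribution on $\mathcal Q_i$, if this set is nonempty, has weight at least $1/\omega'$ in $\nu_j$. So $g_j$ separates at most an $\omega'\theta$ fraction of $\mathcal Q_i$. Altogether, at least a $1-\eta/2$ fraction of $\mathcal Q_i$ survives.

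Let $U$ be the set of items $x$ for which $B(x,r_{i-k})$ is not isolated. Lemma 1 and the identity $r_i=\kappa r_{i-k}$ give
$$|\mathcal Q_i|\ge N_d(r_i)-|\mathcal I_i|\ge\sum_{x\in U}v(x,r_i)\ge(1+\eta)\sum_{x\in U}v(x,r_{i-k})=(1+\eta)\big(N_d(r_{i-k})-|\mathcal I_i|\big).$$
Since $(1-\eta/2)(1+\eta)\ge1$,
$$N_{\rho_0}(r_i)\ge|\mathcal I_i|+(1-\eta/2)|\mathcal Q_i|\ge N_d(r_{i-k}).$$
Rounding any $r>0$ up to a power of $b$ now gives $N_{\rho_0}(b\kappa r)\ge N_d(r)$.

Multiply $f_0$ by $2b(\Gamma+3)$, and apply the $2$-embedding into $\mathbb R^{O(\log m)}$ from F1. By (12), the resulting map $f$ is non-contracting and has the stated distortion. By (1), $K(f)\le4b^2(\Gamma+3)\kappa$. ∎

### B.7 Proofs of Theorem 6 and Corollary 7

**Theorem 6.** For the lower bound, let $D\ge\log m$. Put $q=\lceil D\rceil$ and $K=\lfloor\log m/(C\log^2q)\rfloor$, with $C\ge1$ from Theorem 4. Then $K\le q$. If $K\ge1$, we have $M\le m$, so a balanced dataset of size $m$ exists and $K^*(m,D)\ge K$. In all cases $K^*(m,D)\ge1$.

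For the upper bound, apply Theorem 5 with $\kappa=1+C'\log m/\log^2D$. For large $C'$, the exponential factor in the distortion is at most $\sqrt D$. For large $C_0$, so is the factor $(\log m)^C$. ∎

**Corollary 7.** In part 1, Theorem 6 gives the lower bound $\log\log m-2\log\log\log m-O(1)$. Fact F1 gives the upper bound $\log\log m+O(1)$. Part 2 follows from Theorem 6, since $K^*$ is non-increasing in $D$.

For the lower bound in part 3, take $q=\lceil D\rceil$ and $K=\lfloor p/(C\log^2q)\rfloor$. Then $K=\Omega(p^{1/3})$, $K\le q$ and $M\le2^p\le m$. By Theorem 4, every $D$-embedding of a balanced dataset of size $m$ has
$$W_p\ge(2M^2)^{-1/p}\log K\ge\tfrac18\log K=\Omega(\log p).$$

For the upper bound, use the map derived from F5 in Appx. B.1, and couple each pair with its image. Then $W_p\le\|\log(C(1+T))\|_p$. Since $\ln(1+T)\le\ln(2p)+(1+T)/(2p)$ and $\|T\|_p\le p$, this is at most $\log p+O(1)$. ∎
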